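# Proximal Causal Inference for Modified Treatment Policies without Common Support

Claude

*Autonomous unpublished manuscript*

#### Abstract

Proximal methods for a continuous exposure assume that the same doses are attainable at every level of the unmeasured confounder. Yet modified treatment policies are used precisely because different people can reach different doses. We drop the assumption and give each individual an unobserved range of attainable doses. Suppose that the floor and ceiling of this range rise together, and that the dose density is smooth with power-law edges. Under relevance conditions on the proxies, we show that the joint law of the range, the exposure and the proxies is nonparametrically identified. This identifies the fraction of people for whom a shift is feasible, its effect among them, the mean under policies tapered at each person's own ceiling, and sharp bounds for infeasible policies. With a scalar confounder, one proxy with an unknown error law suffices. The ordering condition is essentially necessary: nested ranges are not identified even with two complete proxies. They become identified if the dose follows an exponential tilt model, with unknown baseline and dose scale, on an arbitrarily short window that everyone can reach. For ordered ranges with hard edges and a mildly ill-posed proxy, we give an estimator and finite-sample confidence intervals that converge at a polynomial rate.

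**Keywords:** Bridge functions; Negative controls; Nonparametric identification; Positivity; Shift intervention; Volterra equation

## 1 Introduction

Studies of immune correlates ask how much infection risk would fall if a vaccine induced more antibody. Setting everyone's titer to one value is not a credible intervention, because some people cannot mount a strong response. A modified treatment policy (MTP) instead changes each person's natural dose, for example by a fixed shift (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Since immune capacity is unmeasured and affects both titer and infection, Olivas-Martinez, Gilbert and Rotnitzky (2025), hereafter OGR, extended proximal causal inference (Miao et al., 2018; Cui et al., 2024) to MTPs.

These two motivations are in tension. OGR assume *common support*: given the measured covariates, the attainable doses do not depend on the unmeasured confounder. They note that the assumption cannot be tested. But immune capacity is the natural reason why a titer might be out of reach. When it is, any substantial shift pushes some people past their own ceiling, and the analyst sees neither the ceilings nor the people concerned.

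Existing remedies for positivity violations rely on measured confounders. They include realistic treatment rules (van der Laan and Petersen, 2007) and the recent bounds of Koo et al. (2026) and Verdinelli and Wasserman (2026). Recent proximal theory for continuous exposures, such as Ham et al. (2026), continues to assume a treatment bridge function. We show that with a complete outcome proxy, this function does not exist for a policy that crosses latent ceilings.

In this paper we identify the latent ranges themselves, and with them the effects of feasible policies. Our main theorem uses no outcome data and no knowledge of the proxy error laws.

Earlier results that recover a latent confounder require other information. Hu and Schennach (2008) use three conditionally independent measurements. Kuroki and Pearl (2014) and Vollmer et al. (2026) use one proxy whose error law is known. Schennach and Hu (2013) and Gassiat et al. (2022) assume independent additive errors. The closest antecedent of our argument is in chromatography. There, finitely many components can be resolved from their elution windows unless one window is embedded in another (Manne, 1995). That argument counts matrix ranks and does not apply to a continuum of latent types.

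Section 2 presents the motivating example. Section 3 defines the targets and gives the identification results. Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Motivating Example

In OGR's analysis of the ENSEMBLE trial, the exposure $A$ is the log neutralizing antibody titer and the outcome $Y$ is COVID-19. The unmeasured confounder $U$ is immune capacity. Binding antibody concentration is the negative control treatment $Z$, and the burden of other respiratory illness is the negative control outcome $W$. Shifts are tapered near the top of the observed titer distribution.

To see what this taper can miss, suppose $A=U+N$, with $U$ and $N$ independent and uniform on $[0,2]$. A shift of $0.6$ moves 4.5% of participants beyond the largest dose in the population. It moves 30% beyond the largest dose attainable at their own immune capacity. Most of the latter have unremarkable titers, so trimming the upper tail does not remove them. We would like to recover the figure of 30% and the effect of the shift in the other 70%, without knowing the law of $N$ or assuming that the noise is additive.

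## 3 Target of Inference and Identification

We observe independent copies of $(A,Z,W,Y)$, and $Y(a)$ denotes the counterfactual outcome at dose $a$. All variables take values in standard Borel spaces. The statements of this section are conditional on baseline covariates, which we suppress.

Given $U$, the exposure has a density that is positive almost everywhere on a compact interval $[C,D]$ and zero elsewhere. The floor $C$ and ceiling $D$ are unknown functions of $U$. Common support means that they are constant.

A policy is a known function $q(a,c,d)$ such that $A^q=q(A,C,D)$ has a density given $U$. Define
$$
\psi_q=\mathbb E\{Y(A^q)\},\qquad
\pi_q=\mathbb P(C\le A^q\le D),\qquad
\psi_q^F=\mathbb E\{Y(A^q)\,I(C\le A^q\le D)\}.
$$
The policy is *feasible* if $\pi_q=1$. We write $\pi(\delta)=\mathbb P(A+\delta\le D)$ for $\delta>0$. The next two examples are individual-level versions of OGR's two strategies.

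**Example 1** (Shift those who can be shifted). Let $q(a,c,d)=a+\delta I(a+\delta\le d)$. Then $(\psi_q-\mathbb EY)/\pi(\delta)$ is the average effect of the shift among those for whom it is feasible.

**Example 2** (Taper at the personal ceiling). For $\varepsilon>0$, let
$$q(a,c,d)=a+\min\{\delta,\ \delta(d-a)/(\delta+\varepsilon)\}.$$
This is OGR's tapered shift, with each person's own ceiling in place of the population maximum.

A quantity is *identified* if it is the same in any two latent models that satisfy the stated assumptions and induce the same observed law. The two models may have different latent spaces.

### 3.1 Identifying Assumptions

**Assumption 1** (Consistency and latent exchangeability). $Y=Y(A)$, $0\le Y(a)\le1$, and the jointly measurable process $\{Y(a)\}$ is independent of $A$ given $U$.

We write $e(a,u)=\mathbb E\{Y(a)\mid U=u\}$.

**Assumption 2** (Complete negative control outcome). $(A,Z)\perp W\mid U$. If $\eta(U)$ is integrable and $\mathbb E\{\eta(U)\mid W\}=0$, then $\eta(U)=0$ almost surely.

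**Assumption 3** (Link to the outcome). A specified one of the following holds.

- (a) *Two proxies.* $Z\perp Y\mid A,U$. For square-integrable $\eta$, $\mathbb E\{\eta(A,U)\mid A,Z\}=0$ implies $\eta(A,U)=0$. Some bounded $h$ satisfies $\mathbb E\{Y-h(A,W)\mid A,Z\}=0$.
- (b) *One proxy.* $W\perp(A,Y)\mid U$ and $U$ is scalar. Under Assumption 4 below, this means $U=S$.

Version (a) is the usual proximal condition without positivity, and it lets $W$ affect $Y$. Version (b) needs neither $Z$ nor a bridge function.

**Assumption 4** (Ordered ranges). $U=(S,V)$, where $S$ lies in a compact subset of $(0,1)$ and $V$ in a compact metric space $\mathcal V$.

- (i) $C=c(S)$ and $D=d(S)$, where $c<d$ are smooth on $[0,1]$ with $c'>0$ and $d'>0$.
- (ii) Let $X=(A-C)/(D-C)$, and let $\nu$ be a fixed probability measure. For some $\alpha,\beta>0$, the density of $(X,Z)$ given $U=(s,v)\in[0,1]\times\mathcal V$, with respect to $dx\,\nu(dz)$, is
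$$x^{\alpha-1}(1-x)^{\beta-1}\ell(x,z\mid s,v).$$
- (iii) Define $\{T(x,s)g\}(v)=\int g(z)\ell(x,z\mid s,v)\,\nu(dz)$. For some Hilbert space $\mathbb H$ continuously embedded in the continuous functions on $\mathcal V$, $T$ is a smooth map from $[0,1]^2$ to the bounded operators $L^2(\nu)\to\mathbb H$. The operators $T(0,s)$ and $T(1,s)$ are onto.

Here smooth means infinitely differentiable. The law of $U$ may be discrete, continuous or neither. The objects $c,d,\alpha,\beta,\ell,\mathbb H$ and the law of $W$ given $U$ are all unknown. The component $S$ moves the range, and $V$ collects the remaining confounding. Common support is the case of constant $S$.

Condition (iii) says that $Z$ remains informative about $V$ at the edges of the range. Three cases illustrate it.

- If $V$ is absent, we may omit $Z$ from the assumption. It then suffices that $\ell(x\mid s)$ be smooth and positive. This covers truncated normal and beta laws with smoothly varying location and scale, as well as nonparametric changes of shape.
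- If $V$ and $Z$ are finite, (iii) asks that the matrix $\{\ell(x,z\mid s,v)\}_{v,z}$ be smooth and have full row rank at $x=0$ and $x=1$.
- Let $V$ lie on a circle, and let $Z$ be $V$ plus independent noise whose Fourier coefficients are of exact order $(1+|j|)^{-r}$, with $r\ge1$. If the dose density in (ii) has a smooth positive factor in $(x,s,v)$, then (iii) holds with $\mathbb H$ the Sobolev space of order $r$.

### 3.2 Identification with Ordered Ranges

We first explain why the existing formulas are unavailable.

**Theorem 1.** *Let Assumption 2 hold and let $q$ depend only on $a$. Suppose that an integrable $g$ solves the observed treatment bridge equation*
$$\mathbb E[f\{q(A),W\}]=\mathbb E\{f(A,W)g(A,Z)\}\quad\text{for all bounded }f.$$
*Then $q$ is feasible.*

A policy that adds $\delta$ on an open interval meeting the support of $D$ is infeasible. It therefore has no treatment bridge, however strong $Z$ may be. Our main result shows what can be learned instead.

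**Theorem 2.** *Under Assumptions 2 and 4, the law of $(A,Z,W)$ identifies the joint law of $(C,D,A,Z,W)$. In particular, it determines whether common support holds, and it determines $\pi_q$ for every policy.*

For intuition, let $A$ be uniform on $[S,S+1]$ and let $\varphi$ be a smooth bump function. The two functions
$$g^-(a)=-\sum_{j\ge0}\varphi'(a+j),\qquad g^+(a)=\sum_{j\ge1}\varphi'(a-j)$$
both satisfy $\mathbb E\{g^\pm(A)\mid S\}=\varphi(S)$. They correspond to the two inversion formulas of uniform deconvolution (van Es, 2011). If $\varphi$ is concentrated near $s$, then $g^-$ uses only doses up to about $s$, and $g^+$ uses only doses from about $s+1$ upward.

The difference $g^--g^+$ has mean zero given $W$, which is an observable restriction. We construct such pairs under Assumption 4. We then show that the restrictions they generate force any competing model to have the same ranges, and the same law within each range.

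**Theorem 3.** *Under Assumptions 1–4, $\psi_q^F$ is identified for every policy, and the sharp identified set for $\psi_q$ is*
$$[\psi_q^F,\ \psi_q^F+1-\pi_q].$$
*Thus $\psi_q$ is point identified if and only if $q$ is feasible. Under Assumption 3(a),*
$$\psi_q^F=\mathbb E\{h(A^q,W)\,I(C\le A^q\le D)\},\tag{1}$$
*where the expectation is under the law identified in Theorem 2.*

The effects in Examples 1 and 2 are therefore identified, although both policies depend on an unobserved variable.

### 3.3 Nested Ranges

Suppose instead that ceilings vary over a common floor, or that floors fall as ceilings rise. Some ranges then contain others, and the conclusion of Theorem 2 fails.

**Theorem 4.** *Let $U=S$ and $Z\perp(W,Y)\mid A,U$, and let Assumptions 1, 2 and 3(a) hold. Let Assumption 4 hold with $Z$ omitted and without the requirement $c'>0$. Suppose that, on an open interval $J$,*

- *$S$ has a smooth positive density;*
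- *either $c'\equiv0$ or $c'<0$;*
- *the laws $Q_{a,s}$ of $(W,Y)$ given $A=a,S=s$ satisfy $Q_{a,t}\le BQ_{a,s}$, for a constant $B$, all $s<t$ in $J$ and all $a\in[c(s),d(s)]$.*

*Then another model satisfies the same assumptions, has the same observed law, and has strictly larger $\pi(\delta)$ for all small $\delta$. If each $e(\cdot,s)$ is strictly decreasing, its mean under the policy of Example 2 is strictly smaller.*

Nested ranges do share a window of doses that everyone can reach. A restriction on that window alone restores identification.

**Assumption 5** (Exponential tilt on a shared window). $U$ is real-valued with compact, infinite support. On a known open interval $J_0$,
$$p(a\mid u)=f_1(a)f_2(u)\exp\{\tau(a)u\},$$
where $f_1,f_2$ are unknown positive functions and $\tau$ is unknown, continuous and nonconstant.

With $\tau$ known, this is the dose model of Rosenbaum (1989), in which the strength of hidden bias is treated as a sensitivity parameter; see Zhang et al. (2024). Here $J_0$ may be arbitrarily short, and no shape restriction is imposed outside it.

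**Theorem 5.** *Under Assumptions 2 and 5, the law of $(U,A,Z,W)$ is identified up to an affine relabeling of $U$. Theorems 2 and 3 therefore hold with Assumption 5 in place of Assumption 4.*

Theorem 5 allows common support. In that case, under Assumption 3(b), it identifies OGR's original estimand without a negative control treatment.

## 4 Estimation

We now show that identification with ordered ranges is stable. We treat the one-proxy model without covariates, with real-valued $W$ and hard edges, that is, $\alpha=\beta=1$. Let $k(a\mid s)$ be the density of $A$ given $S=s$.

Fix $B>2$ and $\kappa\in(0,1]$. Let $\mathcal M$ consist of the models with $U=S\in[1/B,1-1/B]$ that satisfy Assumptions 1 and 3(b) and the following two conditions.

- The functions $c,d,k,e$ have $C^2$ norms at most $B$ on $\{0\le s\le1,\ c(s)\le a\le d(s)\}$. On this set, $c'$, $d'$, $d-c$ and $k$ are at least $1/B$.
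- Whenever $\|\varphi\|_\infty+\operatorname{Lip}(\varphi)\le1$,
$$\sup_{s\in\operatorname{supp}S}|\varphi(s)|\le B\sup_w\big|\mathbb E\{\varphi(S)I(W\le w)\}\big|^{\kappa}.\tag{2}$$

Condition (2) is a quantitative form of completeness. It holds with $\kappa=1$ for finitely many types with linearly independent proxy laws. It holds with $\kappa=1/4$ if $W$ is $S$ plus standard Laplace noise and $S$ has a density bounded below on its support, an interval. To check the latter, test against $b-b''$, where $b$ is a bump whose width is proportional to the left side of (2).

Define
$$\|P-\tilde P\|=\max_{j=0,1}\ \sup_{a,w}\big|(P-\tilde P)\{Y^jI(A\le a,\,W\le w)\}\big|.$$
Let $P_M$ be the observed law under $M$, and let $P_n$ be the empirical law. By the Vapnik–Chervonenkis inequality, $\|P_n-P_M\|\le r_n=B_0\{\log(2/\xi)/n\}^{1/2}$ with probability at least $1-\xi$ under $M$, for a universal $B_0\ge1$.

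Choose $\hat M\in\mathcal M$ to minimize $\|P_M-P_n\|$ to within $n^{-1/2}$, and put $\hat\psi_q=\psi_q(\hat M)$. Let $\mathcal I_n$ be the smallest interval containing $\psi_q(M)$ for all $M\in\mathcal M$ with $\|P_M-P_n\|\le r_n$.

**Theorem 6.** *Let $q$ be $B$-Lipschitz, with $q(a,c,d)\in[c,d]$ whenever $a\in[c,d]$. There is a constant $B_1=B_1(B,\kappa)$ such that, for all $M,\tilde M\in\mathcal M$,*
$$|\psi_q-\tilde\psi_q|+\sup_{\delta>0}|\pi(\delta)-\tilde\pi(\delta)|\le B_1\|P_M-P_{\tilde M}\|^{\kappa^2/4}.\tag{3}$$
*Consequently, $\mathcal I_n$ has length at most $B_1(2r_n)^{\kappa^2/4}$. For every $n$ and every $M\in\mathcal M$, with probability at least $1-\xi$,*
$$\psi_q\in\mathcal I_n\quad\text{and}\quad|\hat\psi_q-\psi_q|\le B_1(3r_n)^{\kappa^2/4}.$$

Inequality (3) also tolerates a little mass outside the ranges. If the data law is within $\eta$ of some $P_M$ with $M\in\mathcal M$, the estimation error relative to $\psi_q(M)$ is $O_p\{(n^{-1/2}+\eta)^{\kappa^2/4}\}$.

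## 5 Discussion

When the unmeasured confounder limits the attainable dose, ordinary shift means are not identified. With ordered ranges, the share of people who can be shifted and the effects of feasible policies are identified. The failure of positivity itself supplies the necessary restrictions.

Some condition like Assumption 4 or 5 is unavoidable. If $W=U+N_1+N_2$ with independent normal errors, then $U+N_1$ also satisfies Assumption 2 and has common support. Theorem 2 therefore decides common support within its model, and not against every latent explanation.

We do not claim that the rate in Theorem 6 is optimal. It is slow, and the estimator is not designed for computation. Practical algorithms, sharp rates, and edges at which the density vanishes faster than every power remain open.

## Appendix A: Proofs for Ordered Ranges

### A.1 Proof of Theorem 1

Take $f(a,w)=\chi(a)b(w)$ with $b$ arbitrary and bounded. Assumption 2 gives
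$$\mathbb E[\chi\{q(A)\}\mid U]=\mathbb E\{\chi(A)g(A,Z)\mid U\}.$$
Almost surely, this holds simultaneously for the indicators $\chi$ of all intervals with rational endpoints. The right side vanishes for intervals disjoint from $[C,D]$. Hence $q(A)\in[C,D]$ almost surely. ∎

### A.2 One-Sided Bridge Functions

Put $\Delta=d-c$. For continuous $g:\mathbb R\to L^2(\nu)$, define
$$\mathcal Tg(s)=\int_0^1x^{\alpha-1}(1-x)^{\beta-1}\,T(x,s)\,g\{c(s)+x\Delta(s)\}\,dx\in\mathbb H.$$
As a function of $u=(s,v)$, this is a continuous version of $\mathbb E\{g(A,Z)\mid U=u\}$. It is smooth in $s$ when $g$ is smooth.

**Lemma 1.** *Let Assumption 4 hold and let $\Phi:[0,1]\to\mathbb H$ be smooth.*

1. *If $\Phi=0$ on $[s_1,1]$, with $s_1<1$, then $\mathcal Tg=\Phi$ has a continuous solution that vanishes for $a\ge c(s_1)$.*
2. *If $\Phi=0$ on $[0,s_0]$, with $s_0>0$, then it has a continuous solution that vanishes for $a\le d(s_0)$.*
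3. *In all cases it has a continuous solution with $\sup_a\|g(a)\|\le B_2\|\Phi\|_{C^m}$, where $B_2$ and $m$ depend only on the model.*

We call the solutions in parts 1 and 2 the *left* and *right* bridges.

*Proof.* We prove part 1 together with the bound. Part 2 follows by reflection, and part 3 by splitting $\Phi$ with a fixed partition of unity.

Reparametrize so that $c(s)=s$ on $[c_0,c_1]$. We work with smooth functions that vanish near $c_1$, extended by zero to the right. Let $\theta$ be smooth, equal to one on $[0,1/3]$ and zero on $[2/3,\infty)$. Inserting $\theta(x)$ and $1-\theta(x)$ in the integral gives $\mathcal T=\mathcal A+\mathcal D$, where
$$\mathcal Ag(s)=\int_s^{c_1}(a-s)^{\alpha-1}H(a,s)g(a)\,da.$$
The kernel $H$ is smooth on $\{s\le a\}$, and $H(s,s)=\Delta(s)^{-\alpha}T(0,s)$ is onto. Thus $H(a,a)$ has the smooth right inverse
$$H^\dagger(a)=H(a,a)^*\{H(a,a)H(a,a)^*\}^{-1}.$$

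We invert $\mathcal A$ by the classical reduction of an Abel equation (Gorenflo and Vessella, 1991). Let $r=\lfloor\alpha\rfloor+1$ and $\gamma=r-\alpha>0$. Seek a solution of the form
$$g(a)=H^\dagger(a)\int_0^\infty t^{\gamma-1}y(a+t)\,dt.$$
By Fubini's theorem, $\mathcal Ag(s)=\int_s^{c_1}(t-s)^{r-1}N(t,s)y(t)\,dt$, where
$$N(t,s)=\int_0^1x^{\alpha-1}(1-x)^{\gamma-1}H(a_x,s)H^\dagger(a_x)\,dx,\qquad a_x=s+x(t-s).$$
The kernel $N$ is smooth, and $N(s,s)$ is $\operatorname{Beta}(\alpha,\gamma)$ times the identity. The derivatives of $\mathcal Ag$ and $\Phi$ of order below $r$ vanish at $c_1$. Hence $\mathcal Ag=\Phi$ is equivalent to
$$(-1)^r(r-1)!\operatorname{Beta}(\alpha,\gamma)\,y(s)+\int_s^{c_1}\partial_s^r\{(t-s)^{r-1}N(t,s)\}\,y(t)\,dt=\Phi^{(r)}(s).$$

This is a Volterra equation of the second kind with a smooth kernel. Picard iteration gives a unique solution, which vanishes on any interval $[t,c_1]$ on which $\Phi$ vanishes. Repeated differentiation gives $\|y\|_{C^j}\lesssim\|\Phi\|_{C^{j+r}}$. The map $y\mapsto g$ is bounded in each $C^j$. We thus obtain a right inverse $\mathcal R$ of $\mathcal A$ that loses $r$ derivatives and preserves vanishing on $[t,\infty)$.

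The operator $\mathcal D$ is bounded in each $C^j$, by differentiation under the integral over $x$. If $g$ vanishes on $[t,\infty)$, then $\mathcal Dg$ vanishes for $s\ge t-\min\Delta/3$. A fixed power of $\mathcal D\mathcal R$ is therefore zero. The finite sum
$$g=\mathcal R\sum_{i\ge0}(-\mathcal D\mathcal R)^i\Phi$$
solves $(\mathcal A+\mathcal D)g=\Phi$, with the stated support and bound. Extend it as a constant below $c_0$. ∎

### A.3 Proof of Theorem 2

Consider two models with the same observed law, and mark the second with tildes. Label them so that $\alpha\le\tilde\alpha$. By Assumption 2 and continuity, every continuous $g$ satisfies
$$\mathcal Tg=0\text{ on }\operatorname{supp}U\iff\mathbb E\{g(A,Z)\mid W\}=0\iff\tilde{\mathcal T}g=0\text{ on }\operatorname{supp}\tilde U.\tag{4}$$

Fix $\tilde u=(\tilde s,\tilde v)\in\operatorname{supp}\tilde U$. For smooth $\Phi:[0,1]\to\mathbb H$, define
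$$\Lambda(\Phi)=\tilde{\mathcal T}g(\tilde u),\qquad\text{where }\mathcal Tg=\Phi.$$
By Lemma 1 and (4), $\Lambda$ is well defined and linear, and $|\Lambda(\Phi)|\lesssim\|\Phi\|_{C^m}$. For smooth $\chi$,
$$\Lambda(\mathcal T\chi)=\tilde{\mathcal T}\chi(\tilde u).\tag{5}$$
Taking $\chi=1$ shows that $\Lambda\ne0$.

*Step 1: the ranges agree.* Let
$$\Sigma=\{s\in\operatorname{supp}S:\ [c(s),d(s)]\subseteq[\tilde c(\tilde s),\tilde d(\tilde s)]\}.$$
We claim that each $s\notin\Sigma$ has a neighborhood such that $\Lambda(\Phi)=0$ for all $\Phi$ supported in it. There are three cases.

- If $s\notin\operatorname{supp}S$, the claim follows from (4).
- If $s\in\operatorname{supp}S$ and $c(s)<\tilde c(\tilde s)$, choose $s_1\in(s,1)$ with $c(s_1)<\tilde c(\tilde s)$. The left bridge of any $\Phi$ supported below $s_1$ vanishes on the range of $\tilde u$, so $\Lambda(\Phi)=0$.
- If $s\in\operatorname{supp}S$ and $d(s)>\tilde d(\tilde s)$, use the right bridge in the same way.

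By a partition of unity, $\Lambda$ is supported in $\Sigma$. In particular, $\Sigma$ is nonempty.

Thus every range in the second model contains a range in the first. The converse holds by symmetry. For $s\in\Sigma$, some $\tilde s_2$ therefore satisfies
$$[\tilde c(\tilde s_2),\tilde d(\tilde s_2)]\subseteq[c(s),d(s)]\subseteq[\tilde c(\tilde s),\tilde d(\tilde s)].$$
Since $\tilde c$ and $\tilde d$ are strictly increasing, $\tilde s_2=\tilde s$. The three intervals coincide, and $\Sigma$ consists of a single point $s$.

*Step 2: $\Lambda$ involves no derivatives.* Since $\Lambda$ has finite order and is supported at $s$, Taylor's formula and a cutoff give
$$\Lambda(\Phi)=\sum_{j=0}^p\langle b_j,\Phi^{(j)}(s)\rangle,\qquad b_j\in\mathbb H,\quad b_p\ne0.$$
Because $T(0,s)$ is onto, there is $f\in L^2(\nu)$ with $\langle b_p,T(0,s)f\rangle\ne0$. Let $\chi_\lambda(a)=e^{-\lambda\{a-c(s)\}}f$. Then $\mathcal T\chi_\lambda(t)=e^{-\lambda\{c(t)-c(s)\}}G_\lambda(t)$, where
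$$G_\lambda(t)=\int_0^1x^{\alpha-1}(1-x)^{\beta-1}e^{-\lambda x\Delta(t)}\,T(x,t)f\,dx.$$

Let $\lambda\to\infty$. Every $t$-derivative of $G_\lambda$ is $O(\lambda^{-\alpha})$, because each factor $\lambda$ comes with a factor $x$. Moreover, $\lambda^\alpha G_\lambda(s)\to\Gamma(\alpha)\Delta(s)^{-\alpha}T(0,s)f$. Therefore
$$\lambda^{\alpha-p}\Lambda(\mathcal T\chi_\lambda)\to\{-c'(s)\}^p\,\Gamma(\alpha)\Delta(s)^{-\alpha}\langle b_p,T(0,s)f\rangle\ne0.$$
On the other hand, (5) and $\tilde c(\tilde s)=c(s)$ give $\Lambda(\mathcal T\chi_\lambda)=O(\lambda^{-\tilde\alpha})$. Hence $p\le\alpha-\tilde\alpha\le0$, so $p=0$.

*Step 3: the joint laws agree.* Let $\varphi$ be a smooth real function on $\mathbb R^2$, and let $\chi$ be smooth. By Lemma 1, choose $g$ with $\mathcal Tg=\varphi(c,d)\,\mathcal T\chi$. For every $\tilde u\in\operatorname{supp}\tilde U$, Steps 1 and 2 give
$$\tilde{\mathcal T}g(\tilde u)=\varphi\{c(s),d(s)\}\,\Lambda(\mathcal T\chi)=\varphi\{\tilde c(\tilde s),\tilde d(\tilde s)\}\,\tilde{\mathcal T}\chi(\tilde u).$$
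So the same $g$ satisfies $\mathbb E\{g(A,Z)\mid U\}=\varphi(C,D)\,\mathbb E\{\chi(A,Z)\mid U\}$ in both models. Since $(A,Z)\perp W\mid U$, in both models
$$\mathbb E\{\varphi(C,D)\chi(A,Z)b(W)\}=\mathbb E\{g(A,Z)b(W)\}$$
for every bounded $b$. The right side depends only on the observed law. The left sides determine the law of $(C,D,A,Z,W)$. ∎

### A.4 Proof of Theorem 3

Assumption 1 gives $\mathbb E(Y\mid A,U)=e(A,U)$ and $\psi_q^F=\mathbb E\{e(A^q,U)I(C\le A^q\le D)\}$. On the event $\{C\le A^q\le D\}$, the law of $(A^q,U)$ is absolutely continuous with respect to that of $(A,U)$. It therefore suffices to know $e$ almost everywhere under the latter law.

Under version (a), let $\bar h(a,u)=\mathbb E\{h(a,W)\mid U=u\}$. The conditional independences give $\mathbb E\{e(A,U)-\bar h(A,U)\mid A,Z\}=0$. By completeness, $e=\bar h$ almost everywhere. This proves (1), and Theorem 2 identifies its right side.

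Under version (b), relabel $U$ as $C$. Theorem 2 then identifies the law of $(U,W)$. For bounded $\chi$, the function $\eta(U)=\mathbb E\{\chi(A,Y)\mid U\}$ solves
$$\mathbb E\{\eta(U)\mid W\}=\mathbb E\{\chi(A,Y)\mid W\},$$
and Assumption 2 makes it the only integrable solution. Thus the law of $(U,A,Y)$ is identified, and so is $\psi^F_q$.

Finally, $0\le\psi_q-\psi_q^F\le1-\pi_q$. For $a\notin[C,D]$, redefine $Y(a)$ to equal one independent Bernoulli variable with arbitrary mean. This preserves the assumptions and the observed law, and it attains every point of the interval. ∎

## Appendix B: Proofs for Nested Ranges

Let $\mu$ be the law of $U$, and let $P_u$ be the law of $W$ given $U=u$.

### B.1 Proof of Theorem 4

We relabel some low-ceiling individuals as having high ceilings. Choose disjoint compact intervals $J_1<J_2$ in $J$. Let $\rho\ge0$ be a nonzero smooth function supported in $J_1$, with $\rho<1/(2B)$. Let $\zeta$ be a smooth probability density supported in $J_2$.

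Given $(S,A,Z)$, let $\tilde S$ be a fresh draw from $\zeta$ with probability $\rho(S)$, and let $\tilde S=S$ otherwise. Then draw $(W,Y)$ from $\tilde Q_{A,\tilde S}$, where
$$\tilde Q_{a,s}=\frac{Q_{a,s}-\rho(s)\bar Q_a}{1-\rho(s)},\qquad\bar Q_a=\int Q_{a,t}\,\zeta(t)\,dt.$$
Nesting ensures that $\bar Q_a$ is defined wherever it is needed. The domination condition makes $\tilde Q_{a,s}$ a probability law. Given $(S,A,Z)$, the law of $(W,Y)$ is $(1-\rho)\tilde Q+\rho\bar Q=Q$. The observed law is therefore unchanged.

The $W$-marginal of $\tilde Q_{a,s}$ does not depend on $a$. Generate $W$ from it, and generate all $Y(a)$ by conditional quantile transforms of one uniform variable. Assumption 1 and the conditional independences then hold for $\tilde S$. The observed bridge $h$ is unchanged.

*Completeness of $W$.* Suppose $\mathbb E\{\eta(\tilde S)\mid W\}=0$, and consider the signed measure
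$$\frac{\eta(s)}{1-\rho(s)}\,\tilde\mu(ds)-\Big(\int\frac{\eta\rho}{1-\rho}\,d\tilde\mu\Big)\zeta(s)\,ds.$$
It is absolutely continuous with respect to $\mu$, and it mixes the laws $P_s$ to zero. By Assumption 2, it vanishes. Restricting to $J_1$ gives $\eta=0$ there. The second term is then zero, so $\eta=0$ everywhere.

*Completeness of $Z$.* Suppose $\mathbb E\{\eta(A,\tilde S)\mid A,Z\}=0$. Completeness in the original model gives
$$\{1-\rho(S)\}\eta(A,S)+\rho(S)\int\eta(A,t)\zeta(t)\,dt=0.$$
Thus $\eta$ vanishes for $s\in J_2$, and consequently everywhere.

*Smoothness.* The conditional dose density $k(\cdot\mid s)$ changes only for $s\in J_2$. There it becomes a combination, with smooth weights, of $k(\cdot\mid s)$ and
$$\bar k(a)=\int\rho(t)k(a\mid t)\,\mu(dt).$$
Separate the two edges by a cutoff in $x$. Near the ceiling, change the variable of integration to $d(t)-a$. If $c'<0$, change it to $a-c(t)$ near the floor. In that case, $\bar k$ is smooth and is supported in the interior of the range of each $s\in J_2$. If $c$ is constant, $\bar k$ is $(a-c)^{\alpha-1}$ times a smooth function that vanishes near $d(s)$. In either case the form required in Assumption 4 is preserved.

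*The targets differ.* We have $\tilde D\ge D$, so $\tilde\pi(\delta)-\pi(\delta)=\mathbb P(D<A+\delta\le\tilde D)$. This is positive for all small $\delta$. Writing $q_t=q\{A,c(t),d(t)\}$, the definition of $\tilde Q$ also gives
$$\tilde\psi_q-\psi_q=\mathbb E\Big[\rho(S)\int\{e(q_t,t)-e(q_S,t)\}\,\zeta(t)\,dt\Big].$$
For Example 2, $q_t\ge q_S$ in this integral, with strict inequality when $A$ is near $D$. The difference is therefore negative. ∎

### B.2 Proof of Theorem 5

We use three classical facts.

- **(F1)** The common zero set of a family of entire functions on $\mathbb C^2$ is a countable union of closed irreducible analytic sets. Each one-dimensional component is the image of a connected Riemann surface under a holomorphic map that is injective off a discrete set (Chirka, 1989).
- **(F2)** A continuous function on an open subset of $\mathbb C$ that is holomorphic wherever it is nonzero is holomorphic (Radó's theorem).
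- **(F3)** A zero-free entire function that is a ratio of entire functions of exponential type is the exponential of an affine function (Hadamard factorization).

Our use of (F3) follows Gassiat et al. (2022). The unknown dose scale $\tau$ requires the first two steps below.

Define the complex measures
$$F(t)=\int e^{tu}P_u\,f_2(u)\,\mu(du),\qquad t\in\mathbb C.$$
They are finite because $\mathbb P(A\in J_0)\le1$ and $U$ is bounded. For bounded $b$, the function $F_b(t)=\int b\,dF(t)$ is entire and of exponential type.

The measures $F(t)$ at distinct points are linearly independent. Indeed, by completeness, a vanishing linear combination yields an exponential sum that is zero on $\operatorname{supp}U$. That set has an accumulation point, so all the coefficients are zero.

Take a second model with the same observed law, and put
$$\mathcal G=\{(t,s)\in\mathbb C^2:\ F(t)\text{ and }\tilde F(s)\text{ are proportional}\}.$$
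This is the common zero set of the functions $F_b(t)\tilde F_{b'}(s)-F_{b'}(t)\tilde F_b(s)$. By linear independence, both coordinate projections are injective on $\mathcal G$.

On $J_0$, the law of $(A,W)$ is $f_1(a)F\{\tau(a)\}\,da$. Hence $(\tau(a),\tilde\tau(a))\in\mathcal G$ for almost every $a\in J_0$, and by continuity for every $a\in J_0$. Some irreducible component of $\mathcal G$ therefore contains uncountably many real points. That component has dimension one.

*Step 1: the component is the graph of a Möbius map.* On the Riemann surface given by (F1), the first coordinate is holomorphic and injective off a discrete set. By the open mapping theorem, it is injective everywhere. The component is thus the graph of an injective holomorphic function $\varphi$ on a domain $\Omega\subseteq\mathbb C$.

The graph is closed, so $|\varphi|\to\infty$ at every finite boundary point of $\Omega$. Near such a point, extend $1/\varphi$ by zero off $\Omega$. By (F2), the extension is holomorphic, so its zeros are isolated. Every boundary point is therefore an isolated pole, and $\varphi$ is meromorphic on $\mathbb C$. Injectivity excludes an essential singularity at infinity and forces degree one.

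*Step 2: $\varphi$ is affine.* Write $F(t)=r(t)\tilde F\{\varphi(t)\}$, where $r$ is holomorphic and zero-free on $\Omega$. Suppose that $\varphi$ has a finite pole. Then each $\tilde F_b\circ\varphi$ is holomorphic at infinity. Unless it is identically zero, its winding number on large circles is at most zero.

By the argument principle, every nonzero $F_b$ then has at most as many zeros as the winding number of $r$ on large circles. This bound does not depend on $b$. But linear independence lets us choose $b$ so that $F_b$ is nonzero and has arbitrarily many prescribed zeros. This is a contradiction. So $\varphi$ is affine, and its coefficients are real because its graph contains two real points.

*Step 3: the latent laws agree.* Rescale $\tilde U$ and absorb an exponential factor into $\tilde f_2$. This gives $F=r\tilde F$ on $\mathbb C$, with $r$ entire and zero-free. Taking $b=1$ in (F3) gives $r(t)=r_0e^{r_1t}$. Positivity on the real line gives $r_0>0$ and $r_1\in\mathbb R$. After shifting $\tilde U$ by $r_1$, uniqueness of Laplace transforms gives
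$$P_u(dw)f_2(u)\mu(du)=r_0\,\tilde P_u(dw)\tilde f_2(u)\tilde\mu(du).$$
Thus $\mu$ and $\tilde\mu$ are equivalent, and $P_u=\tilde P_u$ almost everywhere.

For bounded $\chi$, the measure $\mathbb E\{\chi(A,Z)\mid U=u\}\mu(du)$ and its counterpart in the second model give the same mixture of the laws $P_u$. By completeness, they are equal. This identifies the law of $(U,A,Z,W)$, and hence the ranges. Appendix A.4 now applies, with no relabeling needed under version (b). ∎

## Appendix C: Proof of Theorem 6

It suffices to prove (3), since the other claims follow from the triangle inequality. Constants depend only on $B$ and $\kappa$. Write $\|f\|_{(j)}=\sum_{i\le j}\|f^{(i)}\|_{L^1}$, with functions of the dose taken on $[-B,B]$. Define
$$\mathcal T\chi(s)=\int\chi(a)k(a\mid s)\,da,\qquad\mathcal E\chi(s)=\int\chi(a)e(a,s)k(a\mid s)\,da.$$
Leibniz's rule gives $\|\mathcal T\chi\|_{(2)}+\|\mathcal E\chi\|_{(2)}\lesssim\|\chi\|_{(1)}$. The norm $\|\cdot\|_{(2)}$ controls the Lipschitz norm.

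*Bridge bounds.* In the parametrization $c(s)=s$, the derivative of $\mathcal Tg=\Phi$ is
$$k(s\mid s)g(s)=-\Phi'(s)+d'(s)\,k\{d(s)\mid s\}\,g\{d(s)\}+\int_s^{d(s)}\partial_sk(a\mid s)g(a)\,da.$$
For the left bridge, set $g=0$ above the support of $\Phi$ and solve leftward in steps of length $1/B$. At each step $g\{d(s)\}$ is already known, so the equation is a Volterra equation of the second kind. Gronwall's inequality and one further differentiation give
$$\|g\|_{L^1[c(0),d(1)]}\lesssim\|\Phi\|_{(1)},\qquad\|g\|_{(1)}\lesssim\|\Phi\|_{(2)}.\tag{6}$$
The same bounds hold for right bridges and, by splitting, for general $\Phi$.

Let $\eta>0$ be an upper bound on $\|P_M-P_{\tilde M}\|$, and put $t=\eta^{\kappa/2}$. We may assume that $t$ is below a small constant, since otherwise (3) is trivial. Integration by parts and (2) give
$$\mathcal Tg=0\text{ on }\operatorname{supp}S\quad\Longrightarrow\quad|\tilde{\mathcal T}g|\lesssim t^2\|g\|_{(1)}\text{ on }\operatorname{supp}\tilde S.\tag{7}$$

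*Step 1: ranges.* Fix $\tilde s\in\operatorname{supp}\tilde S$. Choose three smooth cutoffs:

- $\theta_0$ is fixed, equals one on $[1/B,1-1/B]$, and vanishes near $0$ and $1$;
- $\theta_1$ equals one where $c(s)\le\tilde c(\tilde s)-t$, and zero where $c(s)\ge\tilde c(\tilde s)$;
- $\theta_2$ equals one where $d(s)\ge\tilde d(\tilde s)+t$, and zero where $d(s)\le\tilde d(\tilde s)$.

The $j$th derivatives of $\theta_1$ and $\theta_2$ may be taken to be $O(t^{-j})$. For $\|\chi\|_{(1)}\lesssim1$, split $\Phi=\theta_0\mathcal T\chi$ into
$$\Phi_1=\theta_1\Phi,\qquad\Phi_2=(1-\theta_1)\theta_2\Phi,\qquad\Phi_3=(1-\theta_1)(1-\theta_2)\Phi.$$
Each piece satisfies $\|\Phi_i\|_{(2)}\lesssim1/t$. Let $g_1$ and $g_3$ be the left bridges of $\Phi_1$ and $\Phi_3$, and let $g_2$ be the right bridge of $\Phi_2$. Both $g_1$ and $g_2$ vanish on the range of $\tilde s$. Applying (6) and (7) to $\chi-g_1-g_2-g_3$ gives
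$$\tilde{\mathcal T}\chi(\tilde s)=\tilde{\mathcal T}g_3(\tilde s)+O(t).\tag{8}$$

If $\Phi_3$ vanishes on $\operatorname{supp}S$, the same argument applies with $g_3$ omitted. For $\chi=1$, this would give $1=O(t)$. Hence some $s\in\operatorname{supp}S$ satisfies
$$c(s)>\tilde c(\tilde s)-t,\qquad d(s)<\tilde d(\tilde s)+t.$$
By symmetry, some $\tilde s_2$ satisfies $\tilde c(\tilde s_2)>c(s)-t$ and $\tilde d(\tilde s_2)<d(s)+t$. The lower bounds on $\tilde c'$ and $\tilde d'$ force $|\tilde s_2-\tilde s|\lesssim t$. The endpoints of the ranges of $s$ and $\tilde s$ therefore agree to within $O(t)$.

*Step 2: dose laws.* It follows that $\Phi_3$ is supported within $O(t)$ of $s$. Subtract a constant from $\chi$ so that $\mathcal T\chi(s)=0$. Then $\|\Phi_3\|_{(1)}\lesssim t$. For small $t$, the range of $\tilde s$ lies in $[c(0),d(1)]$. Since $\tilde k\le B$, (6) and (8) give $|\tilde{\mathcal T}\chi(\tilde s)|\lesssim t$.

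Define the Lipschitz map $\sigma=c^{-1}\circ\tilde c$ on $\operatorname{supp}\tilde S$. Since $|\sigma(\tilde s)-s|\lesssim t$, we have shown that, for every $\chi$,
$$|\tilde{\mathcal T}\chi(\tilde s)-\mathcal T\chi\{\sigma(\tilde s)\}|\lesssim t\|\chi\|_{(1)}.\tag{9}$$
Apply (9) to a bridge of $\Phi$, and use $W\perp A\mid S$. This gives
$$\sup_w\Big|\tilde{\mathbb E}\big[\Phi\{\sigma(\tilde S)\}I(W\le w)\big]-\mathbb E\big\{\Phi(S)I(W\le w)\big\}\Big|\lesssim t\|\Phi\|_{(2)}.\tag{10}$$

*Step 3: outcomes.* In each model, $\mathbb E\{\mathcal E\chi(S)I(W\le w)\}=\mathbb E\{Y\chi(A)I(W\le w)\}$. These observed moments differ between the models by $O(\eta\|\chi\|_{(1)})$. Take $\Phi=\mathcal E\chi$ in (10), and apply (2) in the second model. We obtain
$$|\tilde{\mathcal E}\chi(\tilde s)-\mathcal E\chi\{\sigma(\tilde s)\}|\lesssim t^\kappa\|\chi\|_{(1)}.\tag{11}$$

In (9) and (11), take $\chi$ to be a tent function of height one and width $t^{\kappa/2}$, supported inside both ranges. The functions $k$ and $ek$ are Lipschitz. Hence, on the intersection of the ranges of $\sigma(\tilde s)$ and $\tilde s$, each differs from its counterpart by $O(t^{\kappa/2})$. Since $k\ge1/B$, the same holds for $e$.

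The conditional policy mean
$$\Psi(s)=\int e[q\{a,c(s),d(s)\},s]\,k(a\mid s)\,da$$
is Lipschitz. The preceding bounds give $|\tilde\Psi(\tilde s)-\Psi\{\sigma(\tilde s)\}|\lesssim t^{\kappa/2}$. Smoothing $\Psi$ at scale $t^{1/2}$ and using (10) gives
$$|\tilde{\mathbb E}\Psi\{\sigma(\tilde S)\}-\mathbb E\Psi(S)|\lesssim t^{1/2}.$$
Thus $|\tilde\psi_q-\psi_q|\lesssim t^{\kappa/2}=\eta^{\kappa^2/4}$. The same argument applies to $s\mapsto\mathbb P\{A+\delta\le d(s)\mid S=s\}$, which is Lipschitz uniformly in $\delta$. ∎
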